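\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\ha}{\widehat{a}}
\newcommand{\hr}{\widehat{\rho}}
\newcommand{\hpsi}{\widehat{\psi}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\title{A Second-Moment Proof of Asymptotic Normality\\
for DML--JIVE with Many Weak Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main inference theorem of van der Laan, Kallus
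and Bibaut. The theorem says that their cross-fold debiased jackknife estimator
(DML--JIVE) of a linear functional in a nonparametric instrumental variable
model is asymptotically linear and normal as the number $K$ of instrument
levels grows with the sample size $N$. The original argument controls the
first-stage error in all $K$ cells simultaneously. We instead compute the mean
and variance of the whole remainder, using the law of total variance in a
single cell. No concentration inequality, union bound or von Mises expansion is
needed. The requirement that every cell be much larger than $\log K$ weakens to
$N/K\to\infty$, which cannot be dropped. We also clarify the boundedness
condition on the residuals. A bound on the observed residuals is insufficient
by itself. It suffices if it holds almost surely, as the original proof
assumes, or if the population residual has bounded second moment.
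\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} nonparametric instrumental
variables; many-instrument asymptotics; jackknife; debiased machine learning;
asymptotic linearity}

\section{Introduction}

Instrumental variables make causal inference possible when treatment and
outcome have unobserved common causes. In the nonparametric version of the
problem, the structural function is constrained only by conditional moment
restrictions \citep{newey2003}. Inference usually concerns a linear functional
of this function, and is based on a debiased estimator that weights the
residuals by an estimated function of the instrument \citep{bennett2023}.

This construction is delicate when the instrument is categorical and has few
observations per level, as when it records which of many past experiments a
unit took part in. The weight is then an average over a small cell, and its
error is correlated with the residual it multiplies. In linear models,
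split-sample and jackknife estimators remove the correlation by computing the
two factors from different observations \citep{angrist1995,angrist1999}.
\citet{bibaut2024} brought this device to the nonparametric problem.

\citet{vkb}, hereafter VKB, use it to define the DML--JIVE estimator. Their
main inference result is Theorem~6, ``Asymptotic linearity for cross-fold
DML-JIVE''.\footnote{Numbering varies between versions of VKB. We follow the
revision in which this theorem appears in Section~6.1 under Conditions D1--D6.}
It gives a normal limit even if the functional is unidentified at each finite
$K$ and the rate is slower than $N^{-1/2}$. The proof shows that all $K$
estimated weights are close to their expectations, and then analyzes the
estimator with the expectations substituted. The point of this note is that the
individual weights need not be accurate. The error of the estimator is a sum
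over independent cells, and two moments of that sum settle the matter.

\subsection{Contributions of this work}

\noindent\textbf{A proof from one variance identity.}
The proof in VKB passes through four lemmas: Bernstein's inequality, a union
bound over cells, a replacement lemma for the debiasing term, and an
equicontinuity lemma. It then specializes a general von Mises expansion. We
replace the four lemmas by the elementary identity~\eqref{eq:cell} and obtain
the bias in one line. Beyond this, we use only the inequalities of H\"older and
Markov and Lyapunov's central limit theorem.

\medskip
\noindent\textbf{A weaker condition on cell sizes.}
VKB assume $\min_k n_k/\log K\to\infty$, where $n_k$ is the size of cell $k$.
Without a union bound the logarithm disappears, and only the average cell size
has to grow. Some cells may contain just two units.

\medskip
\noindent\textbf{The boundedness condition.}
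VKB state their bound on the residuals as a maximum over the sample, but use it
in their proof as an almost-sure bound. We prove the theorem under the
almost-sure reading. We also prove it under the sample reading when the
population residual has bounded second moment, and show by example that the
sample reading is false with no further assumption.

\medskip
Section~\ref{sec:setup} describes the model and Section~\ref{sec:estimator} the
estimator. Section~\ref{sec:theory} states the results.
Appendix~\ref{app:main} contains the complete proof of the main theorem, and
Appendix~\ref{app:extra} proves two complements on which it does not depend.

\section{Problem set-up}\label{sec:setup}

\subsection{Data structure and target parameter}

We observe $N=\sum_{k=1}^K n_k$ independent units $O_{ki}=(k,X_{ki},Y_{ki})$,
where $1\le i\le n_k$ and $n_k\ge2$. Units in the same cell $k$ have the same
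law, which may depend on $K$. Let $P$ be the law of $O=(Z,X,Y)$ obtained by
choosing cell $Z=k$ with probability $n_k/N$ and drawing a new unit from it.
The structural function $h^\star\in L^2(X)$ satisfies
$E[Y_{k1}-h^\star(X_{k1})]=0$ for every $k$. The target is $\psi(h^\star)$,
where $\psi$ satisfies the following condition.

\begin{enumerate}[label=\textbf{C\arabic*)},ref=C\arabic*]
\item\label{C1} \textit{(Continuity)} For each $K$, $\psi$ is a bounded linear
functional on $L^2(X)$.
\end{enumerate}

Limits are taken as $K\to\infty$, and we suppress dependence on $K$.

\subsection{Notation and identification}

We write $\|\cdot\|_p$ for the norm of $L^p(P)$, and $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$. The
subspaces of functions of $X$ and of $Z$ are $L^2(X)$ and $L^2(Z)$. Fitted
functions are held fixed inside norms and inner products. Put
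\[
P_Nf=\frac1N\sum_{k,i}f(O_{ki}),\qquad
(\T f)(k)=E[f(O_{k1})],\qquad
\Var_k(f)=\Var\{f(O_{k1})\}.
\]
Thus $\T$ is conditional expectation given $Z$, and is a contraction in every
$L^p(P)$. Its restriction to $L^2(X)$ has adjoint $\T^*u=E_P[u(Z)\mid X]$.

Let $\Pi$ be the orthogonal projection of $L^2(X)$ onto the finite-dimensional
range of $\T^*$. The orthogonal complement of this range is the null space of
$\T$ in $L^2(X)$. The minimum-norm solution $h=\Pi h^\star$ therefore satisfies
$\T(Y-h)=0$. The value $\psi(h)$ is the \emph{approximating functional}, which
VKB denote by $\psi_K(h^\star)$.

Let $\alpha$ be the Riesz representer of $\psi$, and set $a=\alpha-\Pi\alpha$.
Let $q$ be the minimum-norm solution of $\T^*q=\Pi\alpha$. It has the form
$q=\T\beta$ with $\beta\in L^2(X)$. Since $\alpha=\T^*q+a$,
\begin{equation}\label{eq:riesz}
\psi(g)=\langle q,\T g\rangle+\langle a,g\rangle
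\qquad\text{for every } g\in L^2(X).
\end{equation}
Finally, define $\varphi=q(Z)\{Y-h(X)\}$ and $\sigma=\|\varphi\|$. The score
$\varphi$ has mean zero in every cell.

\subsection{Connections to prior work}

The estimator and the theorem are due to VKB, whose proof is the only earlier
one we know. The closest antecedent is \citet{bibaut2024}, who use the
unbiasedness of cross-fold products and derive the corresponding mixed-bias
bounds. Our formula for the mean of the remainder is Corollary~1 of VKB, which
we rederive from~\eqref{eq:riesz}.

The tools are classical. Conditioning on a training sample and bounding a
second moment is the usual treatment of sample splitting
\citep{chernozhukov2018,newey2018}. Identity~\eqref{eq:cell} is a variant of
the formula for the variance of a product of independent variables
\citep{goodman1960}. Its consequence, a quadratic term whose relative variance
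is of order $K/N$, is familiar from linear models with many instruments or
regressors \citep{chao2012,cattaneo2018}. Our contribution is to show that this
calculation proves the theorem of VKB directly.

Two recent papers treat neighboring problems. \citet{schur2026} use cross-fold
moments in linear models with many experiments and unpaired data.
\citet{shen2026} study debiased inference for inverse problems that may have no
exact solution.

\section{The DML--JIVE estimator}\label{sec:estimator}

Divide each cell into two fixed folds $I_{k0}$ and $I_{k1}$, each holding at
least a third of the cell. Let $\bar f_{kv}$ be the average of $f(O_{ki})$ over
$i\in I_{kv}$. For two functions $b$ and $e$, define the cross-fold product
\[
J(b,e)=\frac1N\sum_{k=1}^K\sum_{v=0}^1|I_{kv}|\,\bar b_{k,1-v}\,\bar e_{kv}.
\]
Given estimators $\hh,\hb\in L^2(X)$ of $h$ and $\beta$, the DML--JIVE
estimator is
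\begin{equation}\label{eq:estimator}
\hpsi=\psi(\hh)+J(\hb,Y-\hh).
\end{equation}
For equal folds this is the average of the two single-split estimators of VKB,
which is how they describe $\hpsi$. Their displayed formula has $2/N$ in place
of $1/N$ before the sum over both folds. We treat this as a misprint, since it
would double the influence function even when $\hh=h$.

\section{Large-sample theory}\label{sec:theory}

\subsection{Asymptotic linearity and normality}

We label the conditions as VKB do.

\begin{enumerate}[label=\textbf{D\arabic*)},ref=D\arabic*]
\item\label{D1} \textit{(Average cell size)} $N/K\to\infty$.
\item\label{D2} \textit{(Independent training data)} $\hh$ and $\hb$ are
functions of data $\cE$ that are independent of the $O_{ki}$.
\item\label{D3} \textit{(Boundedness)} $\|Y-\hh\|_\infty=O_p(1)$ and
$\|\hb\|_\infty=O_p(\sigma)$.
\item\label{D4} \textit{(Moments of the score)} $\liminf\sigma>0$, and
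$\|\varphi\|_{2+\delta}=O(\sigma)$ for some $\delta>0$.
\item\label{D5} \textit{(Nuisance errors)}
  \begin{enumerate}[label=(\roman*)]
  \item $\|\T(\hb-\beta)\|=o_p(1)$ and $\|\hh-h\|=o_p(1)$;
  \item $\langle\T(\hb-\beta),\T(\hh-h)\rangle=o_p(\sigma N^{-1/2})$;
  \item $\langle a,\hh-h\rangle=o_p(\sigma N^{-1/2})$.
  \end{enumerate}
\item\label{D6} \textit{(Identification gap)}
$\langle a,h-h^\star\rangle=o(\sigma N^{-1/2})$.
\end{enumerate}

\begin{theorem}[Theorem 6 of VKB, with a weaker cell-size condition]
\label{thm:main}
Under \ref{C1} and \ref{D1}--\ref{D5},
\[
\hpsi-\psi(h)=P_N\varphi+o_p(\sigma N^{-1/2})
\qquad\text{and}\qquad
\frac{\sqrt N}{\sigma}\{\hpsi-\psi(h)\}\xrightarrow{d}\mathcal N(0,1).
\]
If \ref{D6} holds too, both statements remain true with $\psi(h^\star)$ in
place of $\psi(h)$.
\end{theorem}

The condition $\min_kn_k/\log K\to\infty$ of VKB implies \ref{D1}. We discuss
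the form of \ref{D3} in Section~\ref{sec:bounded}; the other conditions are
unchanged. In particular, $\sigma$ may diverge, $q$ and $h$ need not be
uniformly bounded, and $\hb$ need only be consistent after applying $\T$. The
linear expansion can fail without \ref{D1}.

\begin{example}[Fixed cell size]
Let every cell have the same fixed even size $n$ and equal folds. Let $X$ and
$Y$ be independent uniform signs in every cell, and let
$\psi(g)=\{g(1)+g(-1)\}/2$. Then $h=0$, $q=\beta=1$, $\varphi=Y$ and
$\sigma=1$. The choices $\hh=0$ and $\hb(x)=1+x$ satisfy \ref{C1} and
\ref{D2}--\ref{D6}. The remainder $\hpsi-\psi(h)-P_N\varphi$ equals $J(X,Y)$.
Now $NJ(X,Y)$ is a sum of $K$ i.i.d.\ centered variables of variance $2$, so
$\sqrt N\,J(X,Y)\xrightarrow{d}\mathcal N(0,2/n)$.
\end{example}

\subsection{Residuals bounded only in the sample}\label{sec:bounded}

VKB print the first half of \ref{D3} as
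\begin{equation}\label{eq:sample}
\max_{k,i}|Y_{ki}-\hh(X_{ki})|=O_p(1).
\end{equation}
The proof of their replacement lemma (Lemma~5) invokes this condition as an
almost-sure bound, which is the form we gave it in \ref{D3}. The literal form
is also enough, provided the population residual has bounded second moment.

\begin{proposition}[Sample version of boundedness]\label{prop:sample}
Theorem~\ref{thm:main} remains true if $\|Y-\hh\|_\infty=O_p(1)$ is replaced
by \eqref{eq:sample} together with $\|Y-h\|=O(1)$.
\end{proposition}

The moment bound holds whenever $\|Y\|$ and $\|h^\star\|$ stay bounded. It
cannot simply be omitted, because values too rare to be observed can still
determine the cell means.

\begin{example}[A sample bound alone is insufficient]
Let $K=4L$ and $n_k=K$. Let $Y=h^\star(X)+U$, where $U$ is an independent
uniform sign, $h^\star(0)=0$, and $h^\star(j)=1$, $h^\star(-j)=1-2^j$ for
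integers $j\ge1$. In cell $2j-1$, let $X=-j$ with probability $2^{-j}$ and
$X=j$ otherwise, so that $Y$ has mean zero there. In cell $4j$ let $X=-j$, and
in the remaining cells let $X=0$.

The moment restrictions determine $h^\star$ on $\{|x|\le L\}$ and are satisfied
by zero elsewhere. Hence $h=h^\star\one\{|x|\le L\}$. For $\psi(g)=g(0)$ we
have $\alpha=\beta=4\cdot\one\{x=0\}$, $a=0$, $\varphi=4U\one\{X=0\}$ and
$\sigma=2$. Take
\[
\hh=h,\qquad \hb=\beta+N^{-1/4}\one\{|x|>L\}.
\]
With probability at least $1-N2^{-L}\to1$, no unit has $X<-L$, and then all
observed residuals lie in $[-2,2]$. Thus \eqref{eq:sample} holds, as do all the
other conditions of VKB. Since $\hb$ is constant within each cell, on the same
event
\[
\hpsi-\psi(h)=P_N\varphi+N^{-1/4}P_N\bigl[(1+U)\one\{|X|>L\}\bigr]
=N^{-1/4}\{\tfrac14+o_p(1)\}.
\]
The standardized error therefore diverges.
\end{example}

\subsection{The modified estimator}

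To avoid \ref{D5}(iii), VKB add a second correction. The same argument covers
it. Choose $\rho\in L^2(X)$ with $\T^*\T\rho=h$, let $\ha,\hr\in L^2(X)$
estimate $a$ and $\rho$, and define
\[
\hpsi^*=\hpsi+J(\hr,\ha)-P_N(\ha\hh),\qquad
\varphi^*=\varphi+a\,(\T\rho-h).
\]

\begin{proposition}[Modified estimator]\label{prop:modified}
Assume \ref{C1}, \ref{D1}, \ref{D5}(i), and \ref{D2} for all four fitted
functions. Let $s$ be a deterministic sequence with $\liminf s>0$ and
$\|\varphi^*\|_{2+\delta}=O(s)$ for some $\delta>0$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item $\|Y\|_\infty+\|\hh\|_\infty+\|\ha\|_\infty=O_p(1)$ and
$\|\hb\|_\infty+\|\hr\|_\infty=O_p(s)$;
\item $\|\ha-a\|+\|\T(\hr-\rho)\|=o_p(1)$;
\item $\langle\T(\hb-\beta),\T(\hh-h)\rangle$ and
$\langle\ha-a,\T^*\T\hr-\hh\rangle$ are $o_p(sN^{-1/2})$.
\end{enumerate}
Then $\hpsi^*-\psi(h)=P_N\varphi^*+o_p(sN^{-1/2})$. If
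$s^2=\sum_k(n_k/N)\Var_k(\varphi^*)$, then also
$\sqrt N\{\hpsi^*-\psi(h)\}/s\xrightarrow{d}\mathcal N(0,1)$.
\end{proposition}

Taking $s=\|\varphi^*\|$ gives the expansion in Theorem~8 of VKB. The normal
limit uses the within-cell variance because $\varphi^*$, unlike $\varphi$, need
not be centered in every cell.

\section{Conclusion and future work}

The asymptotic linearity of DML--JIVE follows from the mean and variance of its
remainder. Estimating one weight per cell adds a term of order $K/N$ to the
normalized variance, however unequal the cells are. As in the original theorem,
the nuisance rates in \ref{D5} are hypotheses. The rates that VKB obtain for
their nuisance estimators also contain a factor $\log K$ from a union bound
over cells, and it would be useful to know whether it can be removed there too.

\appendix

\section{Proof of the main theorem}\label{app:main}

\subsection{Technical lemma}

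\begin{lemma}[Moments of a cross-fold product]\label{lem:moments}
Let $b,e$ be fixed bounded functions and let $f\in L^2(P)$. Then
$E[J(b,e)]=\langle\T b,\T e\rangle$ and
\[
N\Var\{J(b,e)-P_Nf\}\le
2\|e\,\T b-f\|^2
+4\|b\|_\infty^2\Bigl(\|\T e\|^2+\frac{2K}{N}\|e\|_\infty^2\Bigr).
\]
\end{lemma}

\begin{proof}
The formula for the mean holds because the folds are independent. Fix $k$ and
$v$, put $m=|I_{kv}|$ and $m'=n_k-m$, and let
$U_{kv}=m(\bar b_{k,1-v}\,\bar e_{kv}-\bar f_{kv})$. Given the units in
$I_{kv}$, this variable has mean $\sum_{i\in I_{kv}}(e\,\T b-f)(O_{ki})$ and
variance $m^2\,\bar e_{kv}^{\,2}\Var_k(b)/m'$. By the law of total variance,
\begin{equation}\label{eq:cell}
\Var(U_{kv})=m\Var_k(e\,\T b-f)
+\frac{m}{m'}\Var_k(b)\bigl\{m\,(\T e)(k)^2+\Var_k(e)\bigr\}.
\end{equation}
The cells are independent, so $N\{J(b,e)-P_Nf\}=\sum_k(U_{k0}+U_{k1})$ has
variance at most $2\sum_{k,v}\Var(U_{kv})$. Insert \eqref{eq:cell}, use
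$m/m'\le2$, and divide by $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $e=Y-\hh$, $g=h-\hh$ and $\hq=\T\hb$, so that $\T e=\T g$. The remainder is
\[
R=\hpsi-\psi(h)-P_N\varphi=J(\hb,e)-P_N\varphi-\psi(g).
\]
By \ref{D2} and \ref{D3}, with probability tending to one we may apply
Lemma~\ref{lem:moments} conditionally on $\cE$.

\smallskip
\noindent\textbf{Mean.} By \eqref{eq:riesz} and \ref{D5}(ii)--(iii),
\begin{equation}\label{eq:mean}
E[R\mid\cE]=\langle\hq,\T g\rangle-\psi(g)
=\langle\hq-q,\T g\rangle-\langle a,g\rangle=o_p(\sigma N^{-1/2}).
\end{equation}

\noindent\textbf{Variance.} Let $\Delta=\hq e-\varphi=(\hq-q)e+qg$. Conditions
\ref{D3}, \ref{D4} and \ref{D5}(i) give
$\|q\|\le\|\hb\|_\infty+\|\hq-q\|=O_p(\sigma)$, and then
\begin{align*}
\|\Delta\|_1&\le\|\hq-q\|\,\|e\|+\|q\|\,\|g\|=o_p(\sigma),\\
\|\Delta\|_{2+\delta}&\le\|\hb\|_\infty\|e\|_\infty+\|\varphi\|_{2+\delta}
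=O_p(\sigma).
\end{align*}
With $\theta=\delta/(2+2\delta)$, H\"older's inequality yields
\begin{equation}\label{eq:holder}
\|\Delta\|\le\|\Delta\|_1^{\theta}\,\|\Delta\|_{2+\delta}^{1-\theta}
=o_p(\sigma).
\end{equation}
Also $\|\T e\|\le\|g\|=o_p(1)$ and $K/N\to0$. Lemma~\ref{lem:moments} with
$f=\varphi$ therefore gives $N\Var(R\mid\cE)=o_p(\sigma^2)$.

\smallskip
\noindent\textbf{Conclusion.} We have shown that
$W=N\,E[R^2\mid\cE]/\sigma^2=o_p(1)$. For $t>0$, the conditional Markov
inequality gives $\Pr(|R|>t\sigma N^{-1/2})\le E[\min(1,W/t^2)]\to0$, which is
the linear expansion.

The variables $\varphi(O_{ki})/(\sigma\sqrt N)$ are independent and centered,
and their variances sum to one. Their absolute moments of order $2+\delta$ sum
to $N^{-\delta/2}(\|\varphi\|_{2+\delta}/\sigma)^{2+\delta}\to0$. Lyapunov's
theorem \citep[Theorem~27.3]{billingsley1995} states that under these
conditions their sum converges in law to $\mathcal N(0,1)$.

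Finally, $\T(h-h^\star)=0$, so \eqref{eq:riesz} gives
$\psi(h)-\psi(h^\star)=\langle a,h-h^\star\rangle$. This is
$o(\sigma N^{-1/2})$ under \ref{D6}.
\end{proof}

\section{Proofs of the complementary results}\label{app:extra}

We keep the notation of Appendix~\ref{app:main}.

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
We truncate $e$. Since $\|e\|\le\|Y-h\|+\|g\|=O_p(1)$, both \eqref{eq:mean} and
the bound on $\|\Delta\|_1$ still hold. Hence
\[
\eta=\sigma^{-1}\bigl(\|\Delta\|_1+N^{-1/2}\|\hb\|_\infty\|e\|\bigr)=o_p(1).
\]
Choose a deterministic $M\to\infty$ so slowly that $M\eta^\theta=o_p(1)$ and
$M^2K/N\to0$. Set $e'=e\,\one\{|e|\le M\}$,
$p_k=\Pr\{|e(O_{k1})|>M\mid\cE\}$ and $\lambda=\sum_kn_kp_k$.

By \eqref{eq:sample}, the probability that $|e(O_{ki})|>M$ for some unit tends
to zero. Thus $J(\hb,e)=J(\hb,e')$ with probability tending to one. Given
$\cE$, the probability of such a unit is
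$1-\prod_k(1-p_k)^{n_k}\ge1-\exp(-\lambda)$, so $\lambda=o_p(1)$. The
Cauchy--Schwarz inequality and $p_k\le\lambda$ give
\[
\|e-e'\|_1\le\|e\|\sqrt{\lambda/N},\qquad
\|\T(e-e')\|\le\|e\|\sqrt\lambda.
\]

Replacing $e$ by $e'$ in $R$ therefore changes its conditional mean by at most
$\|\hb\|_\infty\|e-e'\|_1=o_p(\sigma N^{-1/2})$. For the variance, we have
$\|\T e'\|=o_p(1)$ and $K\|e'\|_\infty^2/N\to0$. The function
$\Delta'=\hq e'-\varphi$ satisfies $\|\Delta'\|_1\le\sigma\eta$ when
$\lambda\le1$, and $\|\Delta'\|_{2+\delta}=O_p(M\sigma)$. As in
\eqref{eq:holder}, $\|\Delta'\|\le\sigma M\eta^\theta\,O_p(1)=o_p(\sigma)$. By
Lemma~\ref{lem:moments}, the conditional variance of the truncated remainder is
$o_p(\sigma^2/N)$. The concluding step of the proof of Theorem~\ref{thm:main}
now applies unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:modified}]
With $f=\ha\,\T\hr$, the remainder $R^*=\hpsi^*-\psi(h)-P_N\varphi^*$ is
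\[
R^*=\bigl\{J(\hr,\ha)-P_Nf\bigr\}
+\bigl\{J(\hb,e)-P_N(\varphi^*+\ha\hh-f)\bigr\}-\psi(g).
\]
Since $\T a=0$ and $\langle a,h\rangle=0$, we have $E_P[\varphi^*]=0$ and
$\langle a,g\rangle=\langle a,\T^*\T\hr-\hh\rangle$. So \eqref{eq:riesz} and
(iii) give
\[
E[R^*\mid\cE]=\langle\hq-q,\T g\rangle+\langle\ha-a,\T^*\T\hr-\hh\rangle
=o_p(sN^{-1/2}).
\]
Lemma~\ref{lem:moments} bounds the conditional variance of each term in braces
by $o_p(s^2/N)$. For the first term, this follows from
$\|\T\ha\|\le\|\ha-a\|=o_p(1)$. For the second, we need $\|\Delta^*\|=o_p(s)$,
where
\begin{align*}
\Delta^*&=\hq e+\ha(\T\hr-\hh)-\varphi^*\\
&=(\hq-q)e+qg+(\ha-a)(\T\hr-\hh)+a\{\T(\hr-\rho)+g\}.
\end{align*}
The first line gives $\|\Delta^*\|_{2+\delta}=O_p(s)$. The second gives
$\|\Delta^*\|_1=o_p(s)$, because $\|q\|=O_p(s)$ and
$\|a\|\le\|\ha\|+\|\ha-a\|=O_p(1)$. H\"older's inequality then gives
$\|\Delta^*\|=o_p(s)$, and Markov's inequality gives the expansion. For the
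normal limit, note that $P_N\varphi^*=P_N(\varphi^*-\T\varphi^*)$ and
$\|\varphi^*-\T\varphi^*\|_{2+\delta}=O(s)$, and apply Lyapunov's theorem as
before.
\end{proof}

\end{document}
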